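# A Sharp Degree Threshold for Improving the Gaussian Error Rate of Two-Community Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article determines when a change of matrix can lower the error of spectral clustering. The setting is the dense Stochastic Block Model (SBM) with two balanced symmetric communities and a fixed signal-to-noise ratio $\lambda>1$. There the dominant modularity eigenvector has Gaussian fluctuations and misclassifies a fraction $Q(\sqrt{\lambda^2-1})$ of the $n$ nodes. We consider all symmetric $n\times n$ matrices whose entries are polynomials of degree at most $D$ in the adjacency entries, and all their eigenvectors whose spectral gap is at least $n^{-o(1)}$ times the root-mean-square norm of the matrix. If $D\le(1-\varepsilon)\log n/(2\log\lambda)$, no partition of the embedding formed by a bounded number of such eigenvectors has a smaller asymptotic error, when nodes within an arbitrarily small fixed margin of the decision boundary count as errors. At degree $(1+\varepsilon)\log n/(2\log\lambda)$ we construct a matrix whose dominant eigenvector does strictly better.

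**Index Terms**—spectral clustering, stochastic block model, low-degree polynomials, lower bounds.

## I. INTRODUCTION

A spectral clustering algorithm is specified by two choices:

1. a matrix built from the graph, whose isolated eigenvectors embed the nodes in a space of small dimension;
2. a rule, such as EM or k-means, that partitions this space.

In [10], Kadavankandy and Couillet took the modularity matrix of a dense SBM in the regime where the error rate has a non-trivial limit. They obtained Gaussian fluctuations for the eigenvector entries and deduced that limit. Gaussian fluctuations were later proved for rotationally invariant noise in [12] and for Wigner-type noise in [4]. These works evaluate given matrices. We ask whether another matrix can do better.

There is room for improvement, since Bayes estimation and Approximate Message Passing (AMP) outperform the dominant eigenvector when the signal is binary [6], [15]. There are also many candidates, including motif matrices [2], self-avoiding walk matrices [14] and the Bethe Hessian [17]. Their entries are polynomials in the data, and for many detection problems polynomial matrices are as powerful as sum-of-squares relaxations [9]. In angular synchronization, combining several matrices can reduce the error [4].

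The lower bounds for polynomial matrices in [11], [13] concern detection, and proceed by replacing the spectral test with a polynomial; see [5] for the limits of this approach with eigenvectors. For estimation, low-degree polynomials cannot beat AMP [8], [16]. This does not answer our question. Approximating an eigenvector by power iteration multiplies the degree by order $\log n$, and in the Gaussian spiked model polynomials of degree $O(\log n)$ already come arbitrarily close to AMP [8].

We prove two results for two balanced symmetric communities. Below the degree $D_*=\log n/(2\log\lambda)$, the error rate of [10] is a lower bound for clustering with a margin from finitely many isolated eigenvectors. Just above $D_*$, an explicit matrix beats it. The value $D_*$ is known in the Gaussian model as the degree at which polynomial estimators start to correlate with the signal [20] (see also [19]). Here it appears as the degree at which eigenvectors start to improve on modularity. Proofs are in the appendices.

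## II. A LOWER BOUND FOR SBM GRAPHS

### A. Graph Model

The labels $x_1,\dots,x_n$ are independent and uniform on $\{\pm1\}$. Given $x$, the adjacency entries $A_{ik}$, $i<k$, are independent Bernoulli variables with

$$\mathbb P(A_{ik}=1\mid x)=q+\frac{\lambda\sigma x_ix_k}{\sqrt n},\qquad \sigma^2=q(1-q).$$

Here $\lambda>1$ is fixed and $q$ stays in a compact subset of $(0,1)$. This is the symmetric two-community case of [10] with random labels, and $\lambda$ corresponds to the ratio $\theta/\sigma$ there. Put $Y_{ik}=(A_{ik}-q)/\sigma$, $Y_{ii}=0$, and

$$H=\frac{Y}{\sqrt n},\quad u=\frac{x}{\sqrt n},\quad \beta=\sqrt{1-\lambda^{-2}},\quad \lambda_*=\lambda+\frac1\lambda,\quad D_*=\frac{\log n}{2\log\lambda}.$$

Let $X$ be a uniform sign, $Z$ an independent standard Gaussian, and $Q(t)=\mathbb P(Z>t)$. After scaling by $\sqrt n$, the entries of the dominant eigenvector of $H$, or of the modularity matrix, behave like

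$$y_\infty=\beta X+Z/\lambda,$$

where $X$ is the label of the node. (Appendix C recovers this for every $\lambda>1$.) Thresholding at zero gives the error $Q(\lambda\beta)=Q(\sqrt{\lambda^2-1})$.

*Definition 1:* A symmetric $n\times n$ matrix $M$ is *admissible of degree $D$* if its entries are polynomials of degree at most $D$ in $A$, and $\mathbb E\|M\|^2\le n^{o(1)}$. The coefficients are deterministic and otherwise arbitrary. A unit eigenvector is *isolated* if its eigenvalue is simple and at distance at least $1$ from the other eigenvalues.

Since $M$ can be rescaled, this asks for a relative gap of $n^{-o(1)}$. A much larger trivial eigenvalue, such as the Perron eigenvalue of $A$, must first be removed by centering or projection.

### B. Asymptotic Classification Error

Eigenvectors $v_1,\dots,v_J$ embed node $i$ at $F_i=\sqrt n\,(v_{1i},\dots,v_{Ji})$. A set $\mathcal R\subset\mathbb R^J$ labels node $i$ with $+1$ if $F_i\in\mathcal R$ and with $-1$ otherwise. Let $p_e(\mathcal R)$ be the fraction of wrong labels. Let $p_b(\mathcal R,\eta)$ be the fraction of nodes with $F_i$ within distance $\eta$ of both $\mathcal R$ and its complement.

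*Theorem 1:* Fix $\varepsilon,\eta\in(0,1)$ and $J\ge1$. Let $M_1,\dots,M_J$ be admissible of degree $D\le(1-\varepsilon)D_*$, not necessarily distinct. With probability tending to one, for every choice of isolated eigenvectors $v_a$ of $M_a$ and every set $\mathcal R\subset\mathbb R^J$,

$$p_e(\mathcal R)+p_b(\mathcal R,\eta)\ \ge\ Q\big(\sqrt{\lambda^2-1}\big)-\eta,\qquad \max_a|\langle v_a,u\rangle|\le\beta+\eta .$$

The statement is uniform in $\mathcal R$. It therefore covers regions fitted by EM or k-means from any initialization, and even regions chosen with knowledge of the labels. With this freedom a margin term is necessary, since one could take $\mathcal R=\{F_i:x_i=1\}$. The matrix $H$, suitably scaled, attains both bounds at degree one.

*Corollary 1:* In the setting of Theorem 1, let $\mathcal R_n$ be data-dependent regions with $\lim_{\eta\to0}\limsup_n\mathbb E\,p_b(\mathcal R_n,\eta)=0$. Then $p_e(\mathcal R_n)\ge Q(\sqrt{\lambda^2-1})-o_{\mathbb P}(1)$.

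The mechanism is as follows. Move the label of one node continuously from $-1$ to $1$. Below degree $D_*$, an isolated eigenvector responds like a quadratic function of that label. The trapezoid rule is exact for the derivative of a quadratic, and this identity makes the eigenvector insensitive to the part of $u$ lying in the bulk spectrum of $H$. The remaining part of $u$ has norm $\beta$, so each node is classified with signal strength at most $\lambda\beta$.

## III. CROSSING THE DEGREE THRESHOLD

### A. The Matrix

Let $f(t)=c_1t+c_3(t^3-3t)$ minimize $\mathbb E(X-f(y_\infty))^2$ over $c_1,c_3$. The moments

$$\mathbb E Xy_\infty^3=3\beta-2\beta^3,\quad \mathbb Ey_\infty^4=3-2\beta^4,\quad \mathbb Ey_\infty^6=15-30\beta^4+16\beta^6$$

give

$$\beta_+^2:=\mathbb Ef(y_\infty)^2=\mathbb EXf(y_\infty)=\beta^2+\frac{2\beta^6(1-\beta^2)}{3+3\beta^2-6\beta^4+2\beta^6}>\beta^2 .$$

Set $\varrho=\beta_+(1+\lambda^2\beta_+^2)^{1/2}$ and $\kappa=\beta(1+\lambda^2\beta_+^2)/(\lambda\varrho)$. Define the Chebyshev polynomials $U_k$ by $U_k(t+t^{-1})=(t^{k+1}-t^{-k-1})/(t-t^{-1})$, and let $p_k=U_k/U_k(\lambda_*)$. With $k=\lceil(1+\varepsilon/2)D_*\rceil$ and $l=\lceil\varepsilon D_*/4\rceil$, put

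$$L=\frac1\varrho\Big[c_1\lambda I+c_3H\big(n\operatorname{diag}p_k(H)-3I\big)\Big],\qquad P=p_l(H),$$

$$M_+=\frac2{\kappa^2}\Big[\kappa\,(LP+PL^T)-P\Big].$$

The diagonal of $p_k(H)$ estimates the squared entries of the dominant eigenvector of $H$. This lets $M_+$ carry out one cubic AMP step in the manner of [15], with essentially the degree of a single Chebyshev filter [20].

### B. Asymptotic Distribution of Its Eigenvector

*Theorem 2:* Fix $\varepsilon>0$. For large $n$, $M_+$ is admissible of degree at most $(1+\varepsilon)D_*$. With probability tending to one, the eigenvector $v$ of its largest eigenvalue is isolated. For a suitable sign of $v$, the empirical law of $(x_i,\sqrt n\,v_i)$ converges weakly, in probability, to the law of

$$\Big(X,\ \frac{\lambda\beta_+X+Z}{\sqrt{1+\lambda^2\beta_+^2}}\Big).$$

Thresholding at zero thus has error $Q(\lambda\beta_+)<Q(\lambda\beta)$. The limit has a density, so the margin term vanishes as $\eta\to0$. Hence the constant in $D_*$ cannot be increased in Theorem 1.

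## IV. PRACTICAL CONSEQUENCES

In this model, the error predicted in [10] is a benchmark for a whole class of algorithms. For admissible matrices of bounded degree, no tuning of motif weights or degree corrections, and no stacking of finitely many isolated eigenvectors, gives an asymptotic gain with a margin.

For example, take $\lambda^2=2$, so that $D_*=\log_2n$. The best error is $Q(1)\approx0.159$ at all degrees from $1$ to $(1-\varepsilon)\log_2n$. At degree $(1+\varepsilon)\log_2n$ we have $\beta_+^2=7/13$, and $M_+$ achieves $Q(\sqrt{14/13})\approx0.150$. Appendix C shows that the same gain costs only one more multiplication by $H$ if the nonlinearity is applied after the eigenvector has been computed.

## V. CONCLUSIONS

For two balanced symmetric communities in a dense SBM, isolated eigenvectors of polynomial matrices first improve on modularity at degree $(1+o(1))\log n/(2\log\lambda)$. The lower bound does not cover eigenvectors with polynomially small gaps, a growing number of eigenvectors, or matrices indexed by tuples of nodes. These cases remain open, as do unbalanced communities and kernel clustering of Gaussian mixtures.

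## APPENDIX A: AUXILIARY RESULTS

Throughout, $1\le D=O(\log n)$, and $C,c>0$ are constants that may change from line to line. Each polynomial is written in its unique multilinear form in the edge variables $Y_e$. This defines it for real arguments and defines the derivatives $\partial_e$; we set $\partial_{ii}=0$. Given $x$, the $Y_{ik}$ are independent and bounded, with mean $\lambda x_iu_k$ and variance $1+O(n^{-1/2})$. The usual net argument gives $\mathbb P(\|H\|>C)\le e^{-n}$.

### A. The Spectrum of $H$

We write $V=O_\prec(a_n)$ if $\mathbb P(|V|>n^ca_n)\le n^{-C}$ for all fixed $c,C$ and large $n$. Let $m(z)=\int(z-t)^{-1}\rho_{sc}(dt)$, where $\rho_{sc}$ is the semicircle law on $[-2,2]$. Then $m(\lambda_*)=1/\lambda$.

We use the following result [3], [7]. Let $W$ be symmetric with independent centered entries bounded by $C/\sqrt n$, whose variances are of order $1/n$ and sum to one in each row. Then $\|W\|\le2+O_\prec(n^{-2/3})$. Moreover, for deterministic unit vectors $a,b$,

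$$a^T(z-W)^{-1}b=m(z)\,a^Tb+O_\prec(n^{-1/2}),$$

uniformly on compact sets disjoint from $[-2,2]$.

Given $x$, add an independent diagonal with entries $\pm n^{-1/2}$ to $H-\mathbb E[H|x]$. All variances are then $(1+O(n^{-1/2}))/n$. The symmetric Sinkhorn scaling makes their row sums equal to one, and its defining equations force its factors to be $1+O(n^{-1/2})$. Thus $\|H-\lambda uu^T-W\|=O_\prec(n^{-1/2})$ for some $W$ as above. The rank-one resolvent formula gives

$$a^T(z-H)^{-1}b=m\,a^Tb+\frac{\lambda m^2}{1-\lambda m}(a^Tu)(b^Tu)+O_\prec(n^{-1/2})\tag{1}$$

on compact sets disjoint from $[-2,2]\cup\{\lambda_*\}$.

By interlacing and the secular equation, $H$ has one eigenvalue $\lambda_*+O_\prec(n^{-1/2})$, and the others lie within $O_\prec(n^{-1/2})$ of $[-2,2]$. Let $y$ be its dominant eigenvector, normalized by $\|y\|^2=n$ and $\langle x,y\rangle\ge0$. Contour integration of (1) gives, for each fixed polynomial $p$,

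$$\langle x,y\rangle/n=\beta+O_\prec(n^{-1/2}),\quad \|y\|_\infty=O_\prec(1),\quad \|p(H)u\|_\infty=O_\prec(n^{-1/2}).\tag{2}$$

The same estimates hold after deleting one or two nodes.

### B. Derivatives in the Direction of the Labels

Let $\delta_i=x_i\sum_ku_k\partial_{ik}$. The use of Jensen's inequality in the next proof comes from [18].

*Lemma 1:* For polynomials $f,f_1,\dots,f_n$ of degree at most $D$ with values in a Euclidean space, and $a\in\{1,2,3\}$,

$$\sum_i\mathbb E\|\delta_i^af\|^2\le\lambda^{2D}n^{-\lceil a/2\rceil+o(1)}\,\mathbb E\|f\|^2,\tag{3}$$

$$\mathbb E\Big\|\sum_lu_lf_l\Big\|^2\le\lambda^{2D}n^{-1+o(1)}\sum_l\mathbb E\|f_l\|^2 .\tag{4}$$

*Proof:* For (4), add a node $0$ to the graph and apply (3) with $a=1$ to $\sum_lY_{0l}f_l$. For (3), it suffices to treat scalar $f$.

*Reduction to operator norms.* Let $|f|$ be the $\ell^2$ norm of the coefficients of $f$. Identify an edge set $\gamma$ with a graph without isolated vertices, let $\operatorname{odd}\gamma$ be its set of odd-degree vertices, and put $\partial_\gamma=\prod_{e\in\gamma}\partial_e$. Translation by $\mathbb E[Y|x]$ is the operator

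$$\mathcal T_x=\sum_\gamma(\lambda/\sqrt n)^{|\gamma|}\Big(\prod_{i\in\operatorname{odd}\gamma}x_i\Big)\partial_\gamma .$$

Centered monomials are orthogonal, so $\mathbb E[f^2|x]=(1+o(1))|\mathcal T_xf|^2$. With $(d)_a$ the falling factorial, define

$$K_z=\sum_{\operatorname{odd}\gamma=\emptyset}\Big(\frac z{\sqrt n}\Big)^{|\gamma|}\partial_\gamma,\qquad B_zf=\Big(\sum_{\operatorname{odd}\gamma=S}(\deg_\gamma i)_a\Big(\frac z{\sqrt n}\Big)^{|\gamma|}\partial_\gamma f\Big)_{S,i}.$$

Since $K_\lambda=\mathbb E\mathcal T_x$, Jensen's inequality gives $|K_\lambda f|^2\le2\mathbb Ef^2$. Parseval's identity in $x$ gives $\sum_i\mathbb E(\delta_i^af)^2\le2|B_\lambda f|^2$. It remains to bound $\|B_\lambda K_\lambda^{-1}\|$ on polynomials of degree at most $D$.

The operator $K_z-I$ is nilpotent. Hence $B_zK_z^{-1}$ is a polynomial in $z$ of degree at most $D$, whose $z^k$ coefficient lowers the degree of each monomial by exactly $k$. Its values on $|z|=1$ are therefore unitarily equivalent. The maximum principle gives

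$$\|B_\lambda K_\lambda^{-1}\|\le\lambda^D\|B_1\|\,\|K_1^{-1}\|.\tag{5}$$

*A counting bound.* Consider a matrix with columns indexed by graphs $\alpha$ with at most $D$ edges, and rows indexed by triples $(\omega,S,i)$. Suppose an entry vanishes unless $\alpha=\omega\sqcup\gamma$, $\operatorname{odd}\gamma=S$ and $i\in V(\gamma)$. We also allow the index $i$ to be absent. Put $U=V(\omega)\cup S\cup\{i\}$, $\nu=|V(\gamma)\setminus U|$ and $\chi=|\gamma|-\nu$.

We claim that if the entries are bounded by $D^34^\chi n^{-|\gamma|/2}$ and vanish for $\chi<\chi_0$, with $\chi_0$ fixed, then the norm is at most $n^{-\chi_0/2+o(1)}$.

Call a component of $\gamma$ *free* if it is a cycle avoiding $U$. Cut the other components at the vertices of $U$ and at the $b$ vertices outside $U$ of degree at least four. This produces $t$ chains, whose interior vertices have degree two in $\alpha$. We have $\chi=t-b$ and $2t\ge4b+\sum_{k\in U}\deg_\gamma k$. Hence

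$$b\le\chi,\qquad t\le2\chi,\qquad \chi\ge\tfrac12\deg_\gamma i.\tag{6}$$

Give each entry the weight $n^{-\nu/2}(\sqrt D)^{\#\text{free cycles}}$. By Cauchy–Schwarz, the squared norm is at most the largest row sum of $|\text{entry}|\times\text{weight}$ times the largest column sum of $|\text{entry}|/\text{weight}$.

In a given row, the endpoints and lengths of the chains have at most $(CD)^{C\chi}$ patterns, and each vertex outside $U$ has at most $n$ possible names. There are at most $n^\ell/(2\ell)$ cycles of length $\ell$. The row sum is thus at most

$$D^3\exp\Big(\sqrt D\sum_{\ell=3}^D\frac1{2\ell}\Big)\sum_{\chi\ge\chi_0}(CD)^{C\chi}n^{-\chi/2}.$$

In a given column, a chain is determined by its first directed edge and its length, and the free cycles are components of $\alpha$. The column sum is thus at most

$$2D^4(1+D^{-1/2})^D\sum_{\chi\ge\chi_0}(CD)^{C\chi}n^{-\chi/2}.$$

Both sums are at most $n^{-\chi_0/2+o(1)}$, which proves the claim.

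*Conclusion.* By the claim and (6), $\|B_1\|\le n^{-\lceil a/2\rceil/2+o(1)}$. To invert $K_1$, let

$$\tilde K=\sum_\gamma(-1)^{\#\text{cycles}}n^{-|\gamma|/2}\partial_\gamma,$$

summed over vertex-disjoint unions of cycles, including the empty one. The claim gives $\|\tilde K\|\le n^{o(1)}$.

In $\tilde KK_1$ only graphs $\gamma$ with even degrees occur. The coefficient of $n^{-|\gamma|/2}\partial_\gamma$ is the signed count of vertex-disjoint unions of cycles in $\gamma$. It factorizes over components, and vanishes if some component is a cycle. Otherwise, if $\gamma$ has $k\ge1$ components, then $\chi\ge|\gamma|-|V(\gamma)|\ge k$. The coefficient is then at most the number of even subgraphs, which is $2^{|\gamma|-|V(\gamma)|+k}\le4^\chi$.

The claim now gives $\|\tilde KK_1-I\|\le n^{-1/2+o(1)}$. Thus $\|K_1^{-1}\|\le n^{o(1)}$, and (5) proves (3). ∎

### C. Resampling One Node

Generate the edges by thresholding independent uniform variables. Let $j$ be an independent uniformly random node, and let $g$ be an independent standard Gaussian vector in $\mathbb R^n$, used only to fix signs. Redraw $x_j$ and the uniform variables on the edges at $j$ to obtain $(x',Y')$. A prime denotes evaluation at $(x',Y')$. Given $j$ and $g$, the pairs $(x,Y)$ and $(x',Y')$ are exchangeable.

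*Lemma 2:* Let $T$ be a matrix with at most $n$ columns that is a sum of terms, each depending on the labels and edges within a set of at most $d$ nodes. Let $w$ be a function of $(x,Y,g)$ with $\|w\|\le1$. Then

$$n\,\mathbb E\|(T-T')w\|^2,\quad n\,\mathbb E\|(T-T')w'\|^2,\quad \mathbb E\|T-T'\|_F^2\ \le\ 16d^4\,\mathbb E\|T\|^2 .$$

For a symmetric polynomial matrix $M$ of degree $D$, we also have $\mathbb E\|\sum_e(\partial_eM)^2\|\le CD^4\,\mathbb E\|M\|^2$.

*Proof:* Take one independent copy of all labels and uniform variables. For $I\subset[n]$, compute $T^I$ using the copies for the labels in $I$ and the edges meeting $I$. Every $T^I$ has the law of $T$. Put $\Delta_i=T^{\{i\}}-T$.

Fix $I_0$, and average $T^I$ over a random subset $I\subset I_0$ that retains each element with probability $t$. The result is a polynomial in $t$ of degree at most $d$, with values in the space normed by $(\mathbb E\|\cdot\|^2)^{1/2}$. On $[0,1]$ its norm is at most that of $T$. Its derivative at zero is $\sum_{i\in I_0}\Delta_i$. The Markov brothers' inequality, applied to linear functionals, bounds this derivative by $2d^2$ times the norm of $T$.

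Hence $\mathbb E\|\sum_i\pm\Delta_i\|^2\le16d^4\mathbb E\|T\|^2$ for all signs. Averaging over the signs gives $\mathbb E\|\sum_i\Delta_i^T\Delta_i\|\le16d^4\mathbb E\|T\|^2$. The first and third bounds follow by testing against $w$ and by taking the trace. The second follows by exchangeability.

For the last assertion, resample single edges instead of nodes, keeping the labels. The increment is $(\tilde Y_e-Y_e)\partial_eM$, and $\mathbb E[(\tilde Y_e-Y_e)^2|x,Y]\ge1/2$. ∎

### D. Shifting One Row

Let $\mathcal G=\sigma(j,g,x',Y')$ and $\xi=(Y_{jk})_{k\ne j}$. Given $\mathcal G$, the label $x_j$ is uniform. Given also $x_j$, the row $\xi$ has independent entries and mean $\bar\xi=\lambda x_ju_{-j}$.

A *shift* is a $(\mathcal G,x_j)$-measurable vector $s$ with $\|s\|\le C$ and $\|s\|_\infty\le Cn^{-1/3}$. Let $\xi[s]$ be the row generated from the same uniform variables as $\xi$, but with mean $\bar\xi+s$. Brackets $[s]$ denote evaluation on the resulting graph. Write $\partial_s=\sum_{k\ne j}s_k\partial_{jk}$.

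We use three notions of size for a random variable $V$.

- $V$ is *tame* if $\mathbb E\|V\|^p\le n^{o(1)}$ for every $0<p<2$.
- $V=O_*(1)$ if $\|V\|$ is bounded by a tame variable outside an event of probability $n^{-c}$.
- $V=o_*(1)$ if $\mathbb P(\|V\|>n^{-c})\le n^{-c}$ for some $c>0$ and large $n$.

A product $O_*(1)\,o_*(1)$ is $o_*(1)$. A tame variable that is $o_*(1)$ has $\mathbb E\|V\|\le n^{-c}$.

The conditional likelihood ratio of $\xi[s]$ with respect to $\xi$ is

$$\prod_k\Big(1+\frac{s_k(\xi_k-\bar\xi_k)}{\operatorname{Var}\xi_k}\Big),\tag{7}$$

and its $p$th moment is at most $e^{C_p\|s\|^2}$. By Hölder's inequality, all three notions are preserved when $\xi$ is replaced by $\xi[s]$ in a function of $(\xi,x_j,\mathcal G)$. The constants are uniform in $s$.

*Lemma 3:* Let $f(\xi)$ be a polynomial of degree at most $D$ with Euclidean, $(\mathcal G,x_j)$-measurable coefficients and $\mathbb E\operatorname{Var}(f\mid\mathcal G,x_j)\le n^{o(1)}$. For every shift $s$:

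(a) $\mathbb E\|f(\xi[s])-f(\xi+s)\|^2\le n^{-1/3+o(1)}$;

(b) if $\partial_sf(\xi)=o_*(1)$, then $f(\xi[s])-f(\xi)=o_*(1)$.

*Proof:* Condition on $(\mathcal G,x_j)$ and subtract the mean of $f$. In the basis of centered monomials, Cauchy–Schwarz gives

$$\|\partial_s\|_{L^2\to L^2}\le C\sqrt D\tag{8}$$

on polynomials of degree at most $D$. Translation by $s$ is $e^{\partial_s}$. So if $f(\bar\xi+s+t)=\sum_Sc_St^S$, then $\sum_S\|c_S\|^2\le e^{C\sqrt D}\operatorname{Var}f$.

Put $a=\xi[s]-\bar\xi-s$ and $b=\xi-\bar\xi$. The pairs $(a_k,b_k)$ are independent and centered, and $\mathbb Ea_k^2$, $\mathbb Eb_k^2$, $\mathbb Ea_kb_k$ all equal $1+O(n^{-1/3})$. The differences $a^S-b^S$ are therefore orthogonal, with second moments at most $CDn^{-1/3}$. This proves (a).

For (b), write $f(\xi+s)-f(\xi)=\int_0^1\partial_sf(\xi+ts)\,dt$. By (8), part (a) applies to $\partial_sf$, so we may replace the integrand by $\partial_sf(\xi[ts])$. This variable is tame and $o_*(1)$ uniformly in $t$. Its expected norm is thus at most $n^{-c}$. ∎

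### E. Following an Isolated Eigenvector

The next lemma is a leave-one-out estimate in the spirit of [1].

*Lemma 4:* Let $M$ be admissible and $z=z_n$ a real number. There is a vector $v=v(Y,g)$, either zero or a unit eigenvector of $M$, that equals up to sign any isolated eigenvector with eigenvalue within $1/8$ of $z$. Uniformly in $z$, it satisfies:

(a) $\sqrt n\,(v-v')=O_*(1)$, and hence $\sqrt n\,(v[s]-v)=O_*(1)$ for every shift $s$;

(b) if $\Delta=M[s]-M$ has $\|\Delta\|=o_*(1)$, then $\sqrt n\,(v[s]-v)=\sqrt n\,R\Delta v+o_*(1)$, where $R=R(Y)$ and $\|R\|\le4$.

*Proof:* Let $d_1\le d_2$ be the two smallest singular values of $M-z$, and let $\Pi$ project onto corresponding eigenvectors. The min–max principle gives $d_k'\le d_k+\|(M'-M)\Pi\|$. By Lemma 2 and exchangeability, $\mathbb E(d_k-d_k')^2\le n^{-1+o(1)}$.

By averaging, choose deterministic $a_1\in[1/8,1/4]$ and $a_2\in[1/2,3/4]$ with $\mathbb P(|d_k-a_k|\le n^{-1/4})\le16n^{-1/4}$. The event $\Omega=\{d_1\le a_1,\ d_2\ge a_2\}$ then differs from $\Omega'$ with probability at most $n^{-c}$. On $\Omega$, let $v$ be the eigenvector whose eigenvalue $\mu$ is nearest to $z$, with $\langle v,g\rangle>0$. Let $R$ be $(\mu-M)^{-1}$ on $v^\perp$ and zero on $v$. Off $\Omega$, set $v=0$ and $R=0$.

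On $\Omega\cap\Omega'$, every eigenvalue of $M$ other than $\mu$ is at distance at least $1/4$ from $\mu'$. The sine of the angle between the lines through $v$ and $v'$ is thus at most $4\|(M-M')v'\|$. The conditional probability that $g$ orients these lines inconsistently is that angle divided by $\pi$. Lemma 2 now gives (a).

For (b), put $w=v[s]-v$. By (a), outside an event of probability $n^{-c}$, either $v=v[s]=0$ or $\langle v,v[s]\rangle\ge1/2$. In the second case,

$$(\mu-M)w=\Delta v[s]-(\mu[s]-\mu)\,v[s].$$

Taking the inner product with $v$ gives $|\mu[s]-\mu|\le2\|\Delta\|$. Applying $R$ and using $\langle v,w\rangle=-\|w\|^2/2$ gives $\|w-R\Delta v\|\le12\|\Delta\|\|w\|+\|w\|^2/2$. ∎

## APPENDIX B: PROOF OF THEOREM 1

Now $\lambda^{2D}\le n^{1-\varepsilon}$. Let $M$ be one of the $M_a$, let $v$ be given by Lemma 4, and put

$$\zeta=(1+\lambda^2-\lambda H)\,u .$$

### A. An Orthogonality Relation

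*Proposition 1:* Let $T_1,\dots,T_n$ be matrices of a common size with $n$ columns, whose entries are polynomials in $Y$ of degree at most $D+O(1)$. Suppose their vertical stack $T$ satisfies $\mathbb E\|T\|^2\le n^{o(1)}$. Then

$$S:=\sum_l\zeta_lT_lv=o_*(1).$$

*Proof:* Put $\Phi=\sqrt n\,T_jv$, so that $\mathbb E\|\Phi\|^2\le n^{o(1)}$. For $\tau\in[-\lambda,\lambda]$, take the shift $s=(\tau-\lambda x_j)u_{-j}$ and let $\Phi_\tau=\Phi[s]$. The shifted row has mean $\tau u_{-j}$, and $\partial_s=(\tau x_j-\lambda)\delta_j$.

*Step 1: $\Phi_\tau$ is nearly quadratic in $\tau$.* Let $N$ be $M$ or $T$. Since $\mathbb E\|N\|_F^2\le n^{1+o(1)}$ and $j$ is uniform, (3) gives

$$\mathbb E\|\delta_jN\|_F^2+\mathbb E\|\delta_j^2N\|_F^2+n\,\mathbb E\|\delta_j^3N\|_F^2\le n^{-\varepsilon+o(1)}.$$

Write

$$N[s]-N=\partial_sN+\tfrac12\partial_s^2N+E_1+E_2,$$

with $E_1=\sum_{a\ge3}\partial_s^aN/a!$ and $E_2=N(\xi[s])-N(\xi+s)$. By (8) and the bound on $\delta_j^3N$, we have $\sqrt n\|E_1\|_F=o_*(1)$.

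Both $N'$ and $v'$ are $\mathcal G$-measurable. So by Lemma 2, the polynomials $N$ (in Frobenius norm) and $\sqrt n\,Nv'$ satisfy the hypothesis of Lemma 3. Hence $\|E_2\|_F$ and $\sqrt n\,E_2v'$ are $o_*(1)$. By Lemma 4(a), so is $\sqrt n\,E_2v$. We obtain

$$\|N[s]-N\|=o_*(1),\qquad \sqrt n\,(N[s]-N)v=\sqrt n\,\big(\partial_sN+\tfrac12\partial_s^2N\big)v+o_*(1).$$

Combining this with Lemma 4 gives, with constants uniform in $\tau$,

$$\Phi_\tau=\Phi+\sqrt n\,\big(\partial_sT_j+\tfrac12\partial_s^2T_j\big)v+\sqrt n\,T_jR\big(\partial_sM+\tfrac12\partial_s^2M\big)v+o_*(1).\tag{9}$$

The explicit terms form a polynomial of degree at most two in $\tau$.

*Step 2: the trapezoid rule.* Let $\phi(\tau)=\mathbb E[\Phi_\tau|\mathcal G]$ and $\Gamma=\mathbb E[\|\Phi\|^2|\mathcal G]^{1/2}$. The likelihood ratio (7) is bounded in $L^2$ for complex $\tau$ in any bounded set. Cauchy's estimate therefore gives $\|\phi''\|\le C\Gamma$ on $[-\lambda,\lambda]$. Differentiating (7) at $s=0$ gives

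$$\phi'(\pm\lambda)=\mathbb E\big[\langle\xi-\bar\xi,u_{-j}\rangle\,\Phi\mid\mathcal G,\,x_j=\pm1\big]+O(\Gamma/\sqrt n).$$

Also $\sqrt n\,\zeta_j=x_j-\lambda\langle\xi-\bar\xi,u_{-j}\rangle+O(1/n)$. Therefore

$$\mathbb E[\sqrt n\,\zeta_j\Phi\mid\mathcal G]=\frac{\phi(\lambda)-\phi(-\lambda)}2-\frac\lambda2\big(\phi'(\lambda)+\phi'(-\lambda)\big)+O(\Gamma/\sqrt n).$$

For $n^{-1/2}\le h\le1$, the right side equals $\Lambda_h\phi+O(h\Gamma)$, where

$$\Lambda_h\phi=\frac{\phi(\lambda)-\phi(-\lambda)}2-\frac\lambda{2h}\big[\phi(\lambda)-\phi(\lambda-h)+\phi(h-\lambda)-\phi(-\lambda)\big].$$

The functional $\Lambda_h$ vanishes on quadratics, and $h\Lambda_h$ has bounded coefficients. By (9), applying $h\Lambda_h$ to $\tau\mapsto\Phi_\tau$ gives a variable that is $o_*(1)$, uniformly in $h$. It is also tame. Hence $\mathbb E\|\Lambda_h\phi\|\le n^{-c_0}/h$ for some $c_0\in(0,1)$ independent of $h$. Taking $h=n^{-c_0/2}$ yields

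$$\mathbb E\big\|\mathbb E[\sqrt n\,\zeta_j\Phi\mid\mathcal G]\big\|\le n^{-c}.\tag{10}$$

*Step 3: from conditional means to $S$.* We have

$$\|S-S'\|\le\|\zeta-\zeta'\|\|T\|+\|\zeta'\|\big(\|(T-T')v\|+\|T'\|\|v-v'\|\big)=o_*(1),$$

by Lemma 2, applied to $\zeta$ and $T$, and by Lemma 4(a). The map $G(S)=S/\max(1,\|S\|)$ is bounded and Lipschitz. The variable $\sqrt n\,\zeta_j\Phi$ is tame, because $\sqrt n\,\zeta_j$ has bounded moments of all orders. Its average over $j$ is $S$. Thus

$$\mathbb E\min(\|S\|,\|S\|^2)=\mathbb E\langle G(S),\sqrt n\,\zeta_j\Phi\rangle=\mathbb E\langle G(S'),\sqrt n\,\zeta_j\Phi\rangle+O(n^{-c}).$$

Since $S'$ is $\mathcal G$-measurable, (10) shows that this is $O(n^{-c})$. ∎

### B. Removing the Bulk Part of the Signal

Fix a small $\eta_0>0$. The function $1+\lambda^2-\lambda t$ is positive on $[-2,2]$ and vanishes at $\lambda_*$. Choose a fixed polynomial $p$ such that $\tilde p(t)=(1+\lambda^2-\lambda t)p(t)$ is within $\eta_0$ of $1$ on $[-2,2]$. Set $r=\tilde p(H)u=p(H)\zeta$. By (2), with probability at least $1-n^{-1}$,

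$$\|u-r\|\le\beta+2\eta_0,\qquad \|r\|_\infty\le n^{-1/3}.\tag{11}$$

Proposition 1, with $T_l$ the $l$th row of $p(H)$, gives $\langle r,v\rangle=o_*(1)$. Hence

$$\mathbb P\big(|\langle u,v\rangle|>\beta+3\eta_0\big)\le n^{-c}.\tag{12}$$

Next let $N_k$ be the vertical stack of $\partial_{1k}M,\dots,\partial_{nk}M$, and take $T_l=\sum_kp(H)_{lk}N_k$. Then $\|T\|^2\le2\|p(H)\|^2\|\sum_e(\partial_eM)^2\|$, so $\mathbb E\|T\|^2\le n^{o(1)}$ by Lemma 2. The event $\|H\|>C$ contributes $o(1)$ here, because a polynomial of degree $D$ is everywhere at most $n^{O(D)}$ times its $L^2$ norm.

For this choice, $S=\sum_kr_kN_kv$. Its $j$th block is $(\partial_rM)v$, where $\partial_rM=\sum_kr_k\partial_{jk}M$. Proposition 1 and Markov's inequality in $j$ give

$$\sqrt n\,(\partial_rM)v=o_*(1).$$

Applying (4) to $f_l=\sum_k\tilde p(H)_{lk}N_k$ and averaging over blocks also gives $\mathbb E\|\partial_rM\|_F^2\le n^{-\varepsilon+o(1)}$.

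We may replace $r$ by $r'$ in these two quantities at a cost of $o_*(1)$. This follows from Cauchy–Schwarz, since by Lemma 2 each of

$$n\|r-r'\|^2,\qquad \sum_k\|\partial_{jk}M\|_F^2,\qquad n\sum_k\|(\partial_{jk}M)v\|^2$$

has expectation at most $n^{o(1)}$.

Let $\hat r=r'_{-j}$ if $(u',r')$ satisfies (11), and $\hat r=u_{-j}$ otherwise. Then $s=-\lambda x_j\hat r$ is a shift that does not depend on $M$. By the preceding estimates and Lemma 4(a), both $\|\partial_sM\|_F$ and $\sqrt n\,(\partial_sM)v'$ are $o_*(1)$.

Apply Lemma 3(b) to $M$ and to $\sqrt n\,Mv'$. With $\Delta=M[s]-M$, it shows that $\|\Delta\|_F$ and $\sqrt n\,\Delta v'$ are $o_*(1)$. Hence so is $\sqrt n\,\Delta v$, and Lemma 4(b) gives

$$\sqrt n\,(v[s]-v)=o_*(1).\tag{13}$$

### C. The Testing Bound

Given $\mathcal G$ and $x_j$, the row $\xi[s]$ has mean $x_jw$, where $w=\lambda(u_{-j}-\hat r)$ is $\mathcal G$-measurable. We have $\|w\|\le\lambda(\beta+2\eta_0)$ and $\|w\|_\infty\le Cn^{-1/3}$. The log-likelihood ratio between $x_j=1$ and $x_j=-1$, at a row $t$, is

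$$\sum_k\log\frac{1+w_kt_k}{1-w_kt_k}=2\langle w,t\rangle+O(n^{-1/3}).$$

By the central limit theorem, the two conditional laws are at total variation distance $1-2Q(\|w\|)+o(1)$, uniformly in $w$. For large $n$ this is at most

$$V_0:=1-2Q\big(\lambda(\beta+2\eta_0)\big)+\eta_0 .$$

Choose $z_1,\dots,z_J$, select $v_1,\dots,v_J$ by Lemma 4, and form the embedding $F$. Fix a Lipschitz function $\psi:\mathbb R^J\to[-1,1]$ and put $V=n^{-1}\sum_ix_i\psi(F_i)$. Lemma 4(a) gives $V-V'=o_*(1)$, and (13) gives $F_j-F_j[s]=o_*(1)$. Therefore

$$\mathbb E\big[(V-V_0)_+V\big]=\mathbb E\big[(V'-V_0)_+\,x_j\,\psi(F_j[s])\big]+O(n^{-c})\le V_0\,\mathbb E(V-V_0)_++O(n^{-c}).$$

The inequality holds because, given $\mathcal G$, $V'$ is fixed and $F_j[s]$ is a function of $\xi[s]$ alone. Thus $\mathbb E(V-V_0)_+^2=O(n^{-c})$, and

$$\mathbb P(V>V_0+\eta_0)\le n^{-c}.\tag{14}$$

### D. Uniformity

With probability tending to one, all $\|M_a\|$ are bounded by a deterministic $n^{o(1)}$. Take a union bound in (12) and (14) over the $n^{o(1)}$ tuples $(z_a)$ in $\frac18\mathbb Z$ covering this range. This covers every choice of isolated eigenvectors, up to signs.

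Since $n^{-1}\sum_i\|F_i\|^2\le J$, at most a fraction $\eta_0$ of the $F_i$ lie outside the ball of radius $\sqrt{J/\eta_0}$. On that ball, the $(2/\eta)$-Lipschitz functions into $[-1,1]$ have a finite $\eta_0$-net. So with probability tending to one, $V\le V_0+4\eta_0$ for all such $\psi$ simultaneously. This class is invariant under sign changes of the coordinates, which accounts for the signs of the eigenvectors.

Given $\mathcal R$, take $\psi=\max\{-1,\,1-2\operatorname{dist}(\cdot,\mathcal R)/\eta\}$. Then $V\ge1-2p_e(\mathcal R)-2p_b(\mathcal R,\eta)$. Choosing $\eta_0$ small proves Theorem 1. Corollary 1 follows by letting $n\to\infty$ and then $\eta\to0$. ∎

## APPENDIX C: PROOF OF THEOREM 2

### A. One Cubic Step

Functions of vectors are applied entrywise, and $y$ is as in (2). Put $w=c_1\lambda y+c_3H(y^3-3y)$.

Fix a node $i$. Let $\hat H$ be the minor of $H$ without $i$, and let $a=(H_{ik})_{k\ne i}$. Let $\hat y$ be the dominant eigenvector of $\hat H$, normalized like $y$. Let $\hat R$ be $(\lambda_*-\hat H)^{-1}$ on $\hat y^\perp$ and zero on $\hat y$.

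If $\mu$ is the largest eigenvalue of $H$, then $(\mu-\hat H)y_{-i}=y_ia$. This determines the part of $y_{-i}$ orthogonal to $\hat y$, which has norm $O_\prec(1)$. The normalization and the sign convention then force the coefficient of $\hat y$ to be $1+O_\prec(1/n)$. Hence

$$y_{-i}=\hat y+y_i\hat Ra+e,\qquad \|e\|=O_\prec(n^{-1/2}).\tag{15}$$

Given $x$, the row $a$ is independent of $\hat H$. For a vector $b$ and a matrix $N$ determined by $(x,\hat H)$, the Hoeffding and Hanson–Wright inequalities give

$$a^Tb=O_\prec(\|b\|/\sqrt n),\qquad a^TNa=n^{-1}\operatorname{tr}N+O_\prec(\|N\|/\sqrt n).\tag{16}$$

In particular $\|y_{-i}-\hat y\|_\infty=O_\prec(n^{-1/2})$. Integrating (1) against $(\lambda_*-z)^{-1}$ around $[-2,2]$ gives $\hat R_{kk}=1/\lambda+O_\prec(n^{-1/2})$. For a fixed polynomial $\varphi$, Taylor's formula and (16) with $N=\operatorname{diag}(\varphi'(\hat y))\hat R$ now yield

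$$(H\varphi(y))_i=a^T\varphi(\hat y)+\frac{y_i}{\lambda n}\sum_k\varphi'(y_k)+O_\prec(n^{-1/2}).$$

Take $\varphi(t)=t$, and then $\varphi(t)=t^3-3t$, for which the sum vanishes. We get

$$\lambda y_i=a^T\hat y+O_\prec(n^{-1/2}),\qquad w_i=a^Tf(\hat y)+O_\prec(n^{-1/2}).\tag{17}$$

Consider two distinct nodes. By (15) and (16), in both sums $a^T\varphi(\hat y)$ we may use the eigenvector of the minor without either node, at a cost of $O_\prec(n^{-1/2})$. Given $x$ and that minor, the two sums are independent and have independent summands of size $O_\prec(n^{-1/2})$. The sum for node $i$ has, up to $o(1)$, mean and variance

$$\frac{\lambda x_i}n\sum_kx_k\varphi(y_k)\qquad\text{and}\qquad\frac1n\sum_k\varphi(y_k)^2 .$$

Suppose these two averages converge in probability to constants. The central limit theorem and Chebyshev's inequality then give convergence of the empirical law of $(x_i,a^T\varphi(\hat y))$ to the corresponding Gaussian mixture. The sums are conditionally sub-Gaussian, so all empirical moments converge as well.

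For $\varphi(t)=t$ the averages converge by (2). Thus $(x_i,y_i)$ has the limit $(X,y_\infty)$, with all moments, and the averages converge for every $\varphi$. Apply this to linear combinations of $t$ and $f(t)$, and use (17) and $\mathbb Ey_\infty f(y_\infty)=\beta$. We find that $(x_i,w_i)$ has the limit $(X,\lambda\beta_+^2X+\beta_+Z)$, and that

$$\|w\|^2/n\to\varrho^2,\qquad \langle w,y\rangle/n\to\beta(1+\lambda^2\beta_+^2)/\lambda=\kappa\varrho .\tag{18}$$

The limit $(X,y_\infty)$ also holds for the modularity matrix $A-(A\mathbf 1)(A\mathbf 1)^T/(\mathbf 1^TA\mathbf 1)$. Divided by $\sigma\sqrt n$, it is within $o_{\mathbb P}(1)$ in norm of the compression of $H$ to $\mathbf 1^\perp$. By (1), $\langle\mathbf 1,y\rangle/n\to0$, so interlacing shows that its dominant eigenvector is $\pm y/\sqrt n+o_{\mathbb P}(1)$.

### B. The Spectrum of $M_+$

The degree of $M_+$ is at most $k+l+1\le(1+\varepsilon)D_*$ for large $n$. Choose $\iota\in(0,1)$ with $(1-\iota)(1+\varepsilon/2)>1$. The ellipse $\{t+t^{-1}:|t|=\lambda^\iota\}$ surrounds $[-2,2]$ but not $\lambda_*$. On and inside it, $|p_k|\le C\lambda^{-(1-\iota)k}$, and similarly for $p_l$. Also $p_k(\mu)$ and $p_l(\mu)$ equal $1+O_\prec(n^{-1/2})$.

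We have $\int p_k\,d\rho_{sc}=0$. Integrating (1) against $p_k$ along the ellipse therefore gives

$$n\,p_k(H)_{ii}=p_k(\mu)\,y_i^2+O_\prec\big(\sqrt n\,\lambda^{-(1-\iota)k}\big)=y_i^2+O_\prec(n^{-c}).$$

Put $\bar y=y/\sqrt n$ and $\bar w=w/(\varrho\sqrt n)$. Then $\|L\|=O_\prec(1)$, while $\|L\bar y-\bar w\|$ and $\|P-\bar y\bar y^T\|$ are $O_\prec(n^{-c})$. In operator norm,

$$M_+=\frac2{\kappa^2}\big[\kappa(\bar w\bar y^T+\bar y\bar w^T)-\bar y\bar y^T\big]+O_\prec(n^{-c}).$$

By (18), $\|\bar w\|\to1$ and $\langle\bar w,\bar y\rangle\to\kappa\in(0,1]$. For unit vectors with inner product exactly $\kappa$, the bracket has the eigenvector $\bar w$ with eigenvalue $\kappa^2$. Its other eigenvalues are $\kappa^2-1\le0$ and $0$. Hence the largest eigenvalue of $M_+$ tends to $2$, all others are at most $o_{\mathbb P}(1)$, and the dominant eigenvector is $\pm\bar w+o_{\mathbb P}(1)$. This gives the isolation and the stated limit law.

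Finally, $\|M_+\|=O_\prec(1)$. The norm is at most $n^C$ when $\|H\|\le C$, and is always at most $e^{C\log^2n}$. Together with $\mathbb P(\|H\|>C)\le e^{-n}$, this gives $\mathbb E\|M_+\|^2\le n^{o(1)}$. ∎
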